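# Rigidity of the Nonlinear Eigenvalue Approach to Differential Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we establish limits of the nonlinear eigenvalue method for the differential Riccati equation (DRE) of contraction analysis. The system is time-invariant, and a fixed positive definite state cost is multiplied by a weight $q>0$. Suppose that a trajectory joins two hyperbolic equilibria satisfying a nonresonance condition. If the DRE has a smooth positive semidefinite solution for infinitely many weights in a bounded interval, then the two linearizations have the same peak gain. For a single input, they also have the same optimal closed-loop poles, up to a time scale.

We then classify the scalar systems $\dot x=f(x)+u$ with constant state cost, where $f\not\equiv0$ is analytic on the real line and has at least two zeros. A time-invariant nonlinear eigenvector exists for every weight if $f$ is a sinusoid or a quadratic polynomial. Otherwise it exists for only $O(\sqrt N)$ weights in $(0,N]$, and this order is attained. Among these systems, only the sinusoid has an analytic positive semidefinite solution for more than $O(\sqrt N)$ weights, even if time-varying solutions are allowed.

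**Index Terms.** Differential Riccati equations, nonlinear eigenvalues, contraction analysis, reflectionless potentials.

## I. Introduction

In this paper, we ask for which systems the eigenvalue method for the DRE remains available when the weight in the cost is varied. Contraction analysis measures the distance between neighboring trajectories by a state-dependent metric [2], [3], and the DRE is one source of such metrics.

Kawano and Ohtsuka [1] showed that meromorphic solutions to the DRE correspond to invariant subspaces of a differential Hamiltonian matrix. Assuming that this matrix is simple, i.e., has a basis of nonlinear eigenvectors, they gave conditions under which the solution is pole-free and positive semidefinite [1, Theorem 3.3 6)]. They proposed removing simplicity and finding ways to construct the eigenvectors. For a controllable linear system, the eigenvalue method works for every weight, so it is natural to hope for a nonlinear theory of the same scope.

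We show that no such theory exists when the system has several equilibria. First, in any dimension, smooth solvability for a range of weights forces exact identities between the linearizations at two nonresonant equilibria joined by a trajectory. The damped pendulum violates them although its differential Hamiltonian matrix is simple. Thus, neither removing simplicity nor admitting all smooth functions overcomes the obstruction. Next, for analytic scalar systems with constant cost, we find all exceptions, without any hyperbolicity assumption. Up to scaling and translation, they are
$$\dot x=\sin x+u\qquad\text{and}\qquad \dot x=1-x^2+u .$$

Existence results for related equations are known. Sanfelice and Praly [4] solve the observer version of the DRE along trajectories and obtain a metric that has a Lie derivative along the flow. The Lyapunov version has a smooth solution on the basin of an exponentially stable equilibrium [5, Theorem 2.8]. These results do not decide smoothness at an unstable equilibrium, which is where our obstruction appears. The general principle that regularity forces rigidity is familiar from stable foliations of Anosov flows [6] and from Schrödinger equations with meromorphic solutions at all energies [7].

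Our scalar problem leads to reflectionless Schrödinger operators, and the two exceptions correspond to the sine-Gordon and $\phi^4$ kinks of field theory. Christ and Lee [8] observed that the other members of the Pöschl–Teller hierarchy are singular at the equilibria; see also [9]. Bordag and Yurov [10] reconstructed models from more general reflectionless data, without requiring analyticity at the equilibria. The partner operator and the reconstruction from a zero-energy solution that we use are standard in that literature [11]. To our knowledge, the identities between equilibria, the link between the DRE and reflectionless operators, and the classification with its sharp bound are new.

**Notations:** The imaginary unit is $j$. As in [1], $\mathcal K$ is the field of complex-valued meromorphic functions of $(x,t)\in\mathbf R^n\times\mathbf R$, and $\delta_f(a)=\partial a/\partial t+(\partial a/\partial x)f$. A *connection* is a nonconstant solution $\gamma:\mathbf R\to\mathbf R^n$ to $\dot x=f(x)$ that tends to equilibria $x_\pm$ as $t\to\pm\infty$. For a matrix function $A(x)$, we write $A_\pm=A(x_\pm)$.

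## II. Limits of the Eigenvalue Approach

### A. Differential Riccati Equation

Consider $\dot x=f(x)+Bu$ with real analytic $f$ and constant $B\in\mathbf R^{n\times m}$. Let $A=\partial f/\partial x$ and $R=BB^{\rm T}$. Let $Q(x)$ be real analytic, symmetric, and positive definite. For a weight $q>0$, the DRE of [1, Example 2.1] is
$$\delta_f(X)+XA+A^{\rm T}X-XRX=-qQ. \tag{1}$$
We call a $C^1$ solution *positive* if it is real symmetric and positive semidefinite at every $(x,t)\in\mathbf R^n\times\mathbf R$. The solutions delivered by [1, Theorem 3.3 6)] are analytic and positive.

Along a connection $\gamma$, equation (1) becomes
$$\dot P+PA(\gamma)+A^{\rm T}(\gamma)P-PRP=-qQ(\gamma). \tag{2}$$
A standard linear-quadratic argument shows that time dependence gives no extra freedom there.

**Proposition 2.1:** If $(A_+,B)$ is controllable, then (2) has at most one positive semidefinite solution $P$ on $\mathbf R$. Every positive solution to (1) then satisfies $X(\gamma(t),\tau)=P(t)$ for all $t$ and $\tau$.

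*Proof:* Along $\dot\xi=A(\gamma)\xi+Bu$, equation (2) gives
$$\xi^{\rm T}P\xi\big|_{t_0}+\int_{t_0}^T|u+B^{\rm T}P\xi|^2dt=\xi^{\rm T}P\xi\big|_{T}+\int_{t_0}^T\big(q\xi^{\rm T}Q\xi+|u|^2\big)dt .$$
Call the last integral, with $T=\infty$, the cost. The input $u=-B^{\rm T}P\xi$ has cost at most $\xi^{\rm T}P\xi|_{t_0}$.

Conversely, any input of finite cost has $\xi(T_k)\to0$ for some $T_k\to\infty$. The controllability Gramian on $[T_k,T_k+1]$ tends to that of $(A_+,B)$. Hence $\xi(T_k)$ can be steered to zero on this interval at a cost tending to zero. The identity with $T=T_k+1$ shows that the original cost is at least $\xi^{\rm T}P\xi|_{t_0}$.

Thus $P(t_0)$ is determined by the minimal cost. The second claim follows because $X(\gamma(t),t+\tau)$ solves (2) for every $\tau$. ∎

### B. Differential Hamiltonian Matrix

The differential Hamiltonian matrix of (1) is
$$\mathcal H_q=\begin{bmatrix}A&-R\\-qQ&-A^{\rm T}\end{bmatrix}.$$
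A nonzero $w\in\mathcal K^{2n}$ is a (right) *nonlinear eigenvector* with eigenvalue $\beta\in\mathcal K$ if $\mathcal H_qw-\delta_f(w)=\beta w$.

**Remark 2.2:** If $f$ is complete, then $\mathcal H_q$ is always simple. Indeed, let $\Psi(x,t)$ be the transition matrix of $\dot w=\mathcal H_qw$ from time $0$ to time $t$, along the trajectory that is at $x$ at time $t$. It is analytic and invertible, and $\delta_f(\Psi)=\mathcal H_q\Psi$. Its columns are therefore time-varying eigenvectors with eigenvalue $0$. For this reason, we study positive solutions and time-invariant eigenvectors. ◁

Let $x_\pm$ be hyperbolic, and define
$$\Pi_\pm(\mu)=B^{\rm T}(-\mu I-A_\pm^{\rm T})^{-1}Q_\pm(\mu I-A_\pm)^{-1}B,\qquad \rho_\pm=\max_{\omega\in\mathbf R}\|\Pi_\pm(j\omega)\|. \tag{3}$$
Thus $\rho_\pm^{1/2}$ is the peak gain of the linearization with output matrix $Q_\pm^{1/2}$. For all complex $q$, a Schur complement gives
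$$\det(\mu I-\mathcal H_q(x_\pm))=\det(\mu I-A_\pm)\det(\mu I+A_\pm)\det(I+q\Pi_\pm(\mu)). \tag{4}$$
The matrix $\Pi_\pm(j\omega)$ is Hermitian, positive semidefinite, and tends to zero as $\omega\to\infty$. For $B\ne0$, it follows that
$$\mathcal H_q(x_\pm)\text{ has an eigenvalue in }j\mathbf R\iff q\in(-\infty,-1/\rho_\pm]. \tag{5}$$
Eigenvalues of these constant matrices are meant in the sense of linear algebra.

**Definition 2.3:** An equilibrium $x_0$ is *nonresonant* if it is hyperbolic and no two of the $2n$ eigenvalues of $\mathcal H_q(x_0)$, regarded as algebraic functions of $q$, differ by a constant (zero included).

Since the eigenvalues occur in pairs $\pm\mu$, none of them is then constant. In particular, the linearization is controllable, because an uncontrollable mode gives a constant eigenvalue.

For $m=1$, a hyperbolic equilibrium is nonresonant whenever $\Pi$ has degree $2n$, i.e., has no pole-zero cancellation. In that case the eigenvalues are the solutions to $\Pi(\mu)=-1/q$, which are distinct for generic $q$. A nonzero constant difference would make the rational function $\Pi$ periodic.

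### C. Main Theorem

**Theorem 2.4:** Let a connection join nonresonant equilibria $x_-$ and $x_+$. Suppose that (1) has a $C^\infty$ positive solution for infinitely many weights in a bounded interval. Then the following hold.

1) The peak gains are equal: $\rho_+=\rho_-$.

2) If $m=1$ and $\sigma_\pm:=(B^{\rm T}Q_\pm B)^{1/2}$, then $\Pi_+(\sigma_+\mu)\equiv\Pi_-(\sigma_-\mu)$. Moreover, $\mathcal H_q(x_+)/\sigma_+$ and $\mathcal H_q(x_-)/\sigma_-$ have the same characteristic polynomial for every $q\in\mathbf C$.

For constant $Q$, item 2) says that the two linearizations have identical optimal closed-loop poles for every weight.

The proof continues special solutions along $\gamma$ analytically in $q$. We build them from exponential expansions, as in Lyapunov's first method.

Let $\Lambda_+$ be the set of finite sums of stable eigenvalues of $A_+$, and let $\Lambda_-$ be that of unstable eigenvalues of $A_-$. Repetitions and the empty sum are allowed. Each vertical strip contains finitely many points of these sets. Let $\mathcal A_\pm$ be the ring of continuous functions $g$ such that, for every $M>0$,
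$$g(t)=\sum_{\nu\in\Lambda_\pm,\ |{\rm Re}\,\nu|\le M}g_\nu(t)e^{\nu t}+O(e^{-M|t|})\quad\text{as }t\to\pm\infty, \tag{6}$$
where the $g_\nu$ are polynomials and $g_0$ is constant. We use the same symbol for vectors and matrices.

**Proposition 2.5:** Let $x_\pm$ be hyperbolic.

1) Every $C^\infty$ function of $\gamma(t)$ belongs to $\mathcal A_\pm$.

2) Let $F\in\mathcal A_\pm$ be a square matrix whose limit $F_0$ has no eigenvalue in $\Lambda_\pm\setminus\{0\}$. For each $v\in\ker F_0$, the equation $\dot h=Fh$ has exactly one solution in $\mathcal A_\pm$ with limit $v$.

3) Let $F$ be a linear combination of fixed matrices in $\mathcal A_\pm$ with coefficients holomorphic in a parameter $s$. Let $v\in\ker F_0$ be meromorphic in $s$, and suppose that the condition in 2) fails only at isolated points. Then $h(t)$ is meromorphic in $s$, with poles only at those points and at poles of $v$.

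*Proof:* We treat $t\to+\infty$; the other end is symmetric.

1) By the stable manifold theorem, $y=\gamma-x_+$ is $O(e^{-\epsilon t})$ for some $\epsilon>0$. It satisfies $\dot y=A_+y+f_2(y)$ with $f_2(y)=O(|y|^2)$. Suppose that $y$ has a finite expansion with error $O(e^{-Mt})$, where $M\ge\epsilon$. Taylor's formula gives one for $f_2(y)$ with error $O(e^{-(M+\epsilon)t})$. Variation of constants then gives one for $y$ with error $O(e^{-(M+\epsilon/2)t})$. Only stable homogeneous terms occur, since $y\to0$. Induction and Taylor's formula prove the claim.

2) Formal substitution gives $h_0=v$ and, for $\nu\ne0$,
$$\Big(\frac d{dt}+\nu I-F_0\Big)h_\nu=\sum_{\nu'+\nu''=\nu,\ \nu'\neq0}F_{\nu'}h_{\nu''}. \tag{7}$$
The operator on the left is invertible on polynomials, so (7) determines all $h_\nu$. Take $M>\sup_{t\ge0}\|F(t)\|$, and let $h^M$ be the truncated sum. Its defect $r=\dot h^M-Fh^M$ is $O(e^{-Mt})$. With the transition matrix $\Phi$ of $F$,
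$$h(t)=h^M(t)+\int_t^\infty\Phi(t,\tau)r(\tau)\,d\tau$$
is a solution, and $h-h^M=O(e^{-Mt})$. By Gronwall's inequality, a solution that is $O(e^{-Mt})$ vanishes. Hence $h$ does not depend on $M$, and $h\in\mathcal A_+$.

For any solution in $\mathcal A_+$, the derivative $Fh$ is also in $\mathcal A_+$. Integrating its expansion shows that the coefficients of $h$ obey (7). Gronwall's inequality then gives uniqueness.

3) Locally in $s$, one value of $M$ suffices. The finitely many coefficients of $h^M$ are meromorphic by (7). After their poles are cleared, the integral converges locally uniformly in $s$. ∎

*Proof of Theorem 2.4:*

*Step 1: Two bases of solutions.* Let $\Sigma$ be the compact connected Riemann surface of the splitting field, over $\mathbf C(q)$, of the two polynomials (4). Then $q$ and the eigenvalues $\mu_1^\pm,\dots,\mu_{2n}^\pm$ are nonconstant meromorphic functions of $s\in\Sigma$. The eigenvalues are holomorphic on $\Sigma_0=\{q\ne\infty\}$. Choose corresponding meromorphic eigenvectors $v_i^\pm$.

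Call $s\in\Sigma_0$ *resonant* if $\mu_k^\pm(s)-\mu_i^\pm(s)\in\Lambda_\pm$ for some sign and some $k\neq i$. These differences are nonconstant, so each compact subset of $\Sigma_0$ contains finitely many resonant points. Applying Proposition 2.5 to $F=\mathcal H_q(\gamma)-\mu_i^\pm I$, we obtain solutions
$$w_i^\pm=e^{\mu_i^\pm t}h_i^\pm,\qquad h_i^\pm\in\mathcal A_\pm,\qquad \lim_{t\to\pm\infty}h_i^\pm=v_i^\pm$$
to $\dot w=\mathcal H_q(\gamma)w$ that are meromorphic on $\Sigma_0$. For generic $s$, the limits are independent, so each of the two families is a basis of solutions.

Let $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. Since $\mathcal H_q^{\rm T}J+J\mathcal H_q=0$, the quantities
$$c_{ik}=(w_i^+)^{\rm T}Jw_k^-$$
are independent of $t$. They are meromorphic on $\Sigma_0$, and $\det(c_{ik})\not\equiv0$. After renumbering one family, we have $c_{ii}\not\equiv0$ for all $i$.

*Step 2: Signs at one weight.* Let $Z$ consist of the resonant points, the poles of the $v_i^\pm$, and the zeros of the $c_{ii}$. Each compact set $\{|q|\le N\}$ contains finitely many points of $Z$. Hence there is a weight $q_0$ that has a smooth positive solution $X$ and has no point of $Z$ above it. Fix any $s$ with $q(s)=q_0$.

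By Propositions 2.1 and 2.5, $P(t)=X(\gamma(t),0)$ solves (2) and lies in $\mathcal A_+\cap\mathcal A_-$. Let $P_\pm\ge0$ be its limits, and put $K_\pm=A_\pm-RP_\pm$. Taking limits in (2) gives
$$K_\pm^{\rm T}P_\pm+P_\pm K_\pm=-q_0Q_\pm-P_\pm RP_\pm<0 .$$
Thus $K_\pm$ is Hurwitz. The eigenvalues of $\mathcal H_{q_0}(x_\pm)$ are those of $K_\pm$ and $-K_\pm^{\rm T}$, so exactly $n$ are stable and $n$ are unstable.

Suppose that ${\rm Re}\,\mu_i^\pm(s)<0$. The function $g=[-P\ \ I]\,h_i^\pm\in\mathcal A_\pm$ satisfies
$$\dot g=\big(-(A-RP)^{\rm T}-\mu_i^\pm I\big)g .$$
The limit of this coefficient matrix has the eigenvalues $\mu_k^\pm-\mu_i^\pm$ with ${\rm Re}\,\mu_k^\pm>0$. None of them lies in $\Lambda_\pm$, which contains $0$. The limit of $g$ lies in the kernel of the limit matrix and is therefore zero. By Proposition 2.5 2), $g\equiv0$. That is, $w_i^\pm$ lies in the graph of $P$.

If $\mu_i^+(s)$ and $\mu_i^-(s)$ were both stable, the symmetry of $P$ would give $c_{ii}(s)=0$, which is excluded. Since exactly half of each family is stable, their real parts have opposite signs for every $i$.

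*Step 3: Continuation.* Let $D=\mathbf C\setminus(-\infty,0]$. By (5), these real parts do not vanish on $q^{-1}(D)$. Every component of $q^{-1}(D)$ maps onto $D$ and so contains a point above $q_0$. The signs are therefore opposite throughout $q^{-1}(D)$. By density,
$${\rm Re}\,\mu_i^+\cdot{\rm Re}\,\mu_i^-\le0\quad\text{on }\Sigma_0. \tag{8}$$

Suppose that one of $\mu_i^+(s),\mu_i^-(s)$ is finite and off the imaginary axis at some $s\in\Sigma$. By (8), the real part of the other does not change sign near $s$. By the open mapping theorem, the other is also finite and off the axis. Consequently,
$$\mu_i^+(s)\in j\mathbf R\cup\{\infty\}\iff\mu_i^-(s)\in j\mathbf R\cup\{\infty\}. \tag{9}$$
Together with (5), this proves 1).

*Step 4: A single input.* Let $m=1$, fix $i$, and put $z_\pm=\mu_i^\pm/\sigma_\pm$. By (4), $\Pi_\pm(\mu_i^\pm)=-1/q$ on $\Sigma$. At a pole of $z_+$ we have $q=\infty$, and thus $\Pi_-(\mu_i^-)=0$. Since $\Pi_->0$ on $j\mathbf R$, (9) shows that this point is a pole of $z_-$. By symmetry, $z_+$ and $z_-$ have the same poles.

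The scalar function $\Pi_\pm$ is even, and $-1/\Pi_\pm(\mu)=\mu^2/\sigma_\pm^2+O(1)$ at infinity. Hence $z_+^2-z_-^2$ is bounded near each pole, and $z_-/z_+$ tends to $1$ or $-1$ there. Inequality (8) excludes $1$. Therefore
$$z_++z_-=\frac{z_+^2-z_-^2}{z_+-z_-}\to0$$
at each pole. The sum $z_++z_-$ is thus holomorphic on the compact surface $\Sigma$ and has a zero, so it vanishes identically. This holds for every $i$. Since $\Pi_\pm$ and the polynomials (4) are even in $\mu$, item 2) follows. ∎

**Example 2.6:** Consider the pendulum with damping $c>0$,
$$\dot x_1=x_2,\qquad \dot x_2=-\sin x_1-cx_2+u .$$
Its drift is complete, so $\mathcal H_q$ is simple for every $q$. By LaSalle's principle, a branch of the unstable manifold of $x_-=(\pi,0)$ converges to $x_+=(0,0)$. We have
$$\Pi_\pm(\mu)=\frac{Q_{11}(x_\pm)-Q_{22}(x_\pm)\mu^2}{\mu^4-(c^2\mp2)\mu^2+1}.$$
Take any $Q(x)$ for which neither fraction has a cancellation, for instance $Q=I$ with $c\neq2$. The denominators are the characteristic polynomials of $\mathcal H_0(x_\pm)$. If the conclusion of Theorem 2.4 2) held, the constant terms would give $\sigma_+=\sigma_-$. The quadratic terms would then give $c^2-2=c^2+2$. Hence every bounded interval contains only finitely many weights with a smooth positive solution. ◁

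## III. Detailed Properties in Scalar Case

The conditions of Theorem 2.4 involve only the two equilibria. In one dimension, solvability determines the whole vector field. Let $n=m=1$ and $B=Q=1$. A time-invariant solution to (1) satisfies
$$fX'+2f'X-X^2+q=0. \tag{10}$$

**Definition 3.1:** Let $\mathcal E$ be the set of weights $q>0$ for which $\mathcal H_q$ has a time-invariant nonlinear eigenvector. Let $\mathcal P$ be the set of weights for which (1) has an analytic positive solution, possibly time-varying.

Neither component of an eigenvector can vanish identically. After scaling it to $[1\ \ X]^{\rm T}$, we see that $q\in\mathcal E$ if and only if (10) has a meromorphic solution on $\mathbf R$. Poles and complex values are allowed. By a *sinusoid*, we mean $a\sin(\omega x+\theta)$ with real parameters and $a\omega\ne0$.

**Theorem 3.2:** Let $f\not\equiv0$ be real analytic on $\mathbf R$ with at least two distinct zeros.

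1) $\mathcal P\subset\mathcal E$.

2) If $f$ is neither a sinusoid nor a quadratic polynomial, then $\mathcal E\cap(0,N]$ has $O(\sqrt N)$ elements as $N\to\infty$, with a constant depending on $f$.

3) If $f$ is a sinusoid, then $\mathcal P=\mathcal E=(0,\infty)$. If $f$ is a quadratic polynomial, then $\mathcal E=(0,\infty)$ and $\mathcal P=\emptyset$.

4) For $f=\sin x+\sin^3x$, the set $\mathcal E\cap(0,N]$ has at least $\sqrt N-2$ elements. ◁

In the proofs, we fix two adjacent zeros of $f$. The open interval between them is the image of a connection $\gamma$, and we label them $x_\pm$ accordingly. Put
$$\lambda_\pm=|f'(x_\pm)|,\qquad V=(f')^2-ff''.$$
For $q>0$, the substitution $\beta=-f'-q/X$ is a bijection between the meromorphic solutions to (10) and those to
$$f\beta'+\beta^2=q+V. \tag{11}$$

### A. Proof of 1)

By Proposition 2.1, an analytic positive solution satisfies $\partial X/\partial t=0$ for $x$ between $x_-$ and $x_+$. By analyticity, this holds everywhere. Thus $X$ solves (10). ∎

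### B. Proof of 2)

Equation (11) is the Riccati form of the Schrödinger equation
$$\ddot p=\big(q+V(\gamma(t))\big)p. \tag{12}$$
Consider the complex curve
$$\Gamma=\{(\mu_+,\mu_-)\in\mathbf C^2:\ \mu_+^2-\lambda_+^2=\mu_-^2-\lambda_-^2\},$$
and let $q$ be the common value of the two sides. The curve is irreducible if $\lambda_+\ne\lambda_-$. Otherwise its components are the two lines $\mu_+=\pm\mu_-$.

Call a point of $\Gamma$ *admissible* if (12) has a nonzero solution that satisfies both conditions
$$p(t)=e^{\mu_\pm t}h_\pm(\gamma(t))\quad\text{near }t=\pm\infty, \tag{13}$$
with $h_\pm$ holomorphic at $x_\pm$.

**Proposition 3.3:** There is an admissible point above every $q\in\mathcal E$.

*Proof:* Let $\beta$ be a meromorphic solution to (11). A pole of order $k$ at $x_\pm$ would give $\beta^2$ a pole of order $2k$ and $f\beta'$ one of order at most $k$. This is impossible, so $\mu_\pm:=\beta(x_\pm)$ is finite. By (11), $\mu_\pm^2=q+\lambda_\pm^2>0$.

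Near $x_\pm$, the function $V-\lambda_\pm^2$ is divisible by $f$. This is clear at a simple zero. At a zero of order $k\ge2$, it follows from $2k-2\ge k$. By (11), $(\beta-\mu_\pm)(\beta+\mu_\pm)$ is also divisible by $f$, and its second factor is nonzero at $x_\pm$. Therefore
$$h_\pm=\exp\int\frac{\beta-\mu_\pm}{f}\,dx$$
is holomorphic at $x_\pm$. Each function in (13) then satisfies $\dot p=\beta(\gamma)p$, and hence (12).

Continue the solution defined near $+\infty$ to all of $\mathbf R$ by (12). The meromorphic identity $\dot p=\beta(\gamma)p$ persists. Near $-\infty$, this solution is therefore a constant multiple of $e^{\mu_-t}h_-(\gamma(t))$. ∎

**Proposition 3.4:** Either $\mathcal E\cap(0,N]$ has $O(\sqrt N)$ elements, or every point of some component of $\Gamma$ is admissible.

*Proof:* For a solution to (12), define $h_\pm$ between the equilibria by $h_\pm(\gamma(t))=e^{-\mu_\pm t}p(t)$. It satisfies
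$$(f\partial_x+\mu_\pm)^2h_\pm=(\mu_\pm^2-\lambda_\pm^2+V)h_\pm. \tag{14}$$
Take a small closed complex disc centered at $x_\pm$ on which $f$ is holomorphic and has no other zero. Continue $h_\pm$ from $\gamma(0)$ along the real axis to the boundary circle, and then once around that circle. Equation (14) is regular on the punctured disc. Hence $h_\pm$ is holomorphic at $x_\pm$ if and only if $(h_\pm,h_\pm')$ returns to its value after the circuit and
$$\oint(x-x_\pm)^kh_\pm(x)\,dx=0,\qquad k=0,1,2,\dots.$$

Each of these conditions is linear in $(p(0),\dot p(0))\in\mathbf C^2$, with coefficients entire in $\mu_\pm$. Put $r=1+|q|^{1/2}$. In the variables $h_\pm$ and $(f\partial_x+\mu_\pm)h_\pm/r$, equation (14) is a first-order system with coefficients $O(r)$ along the fixed path. By Gronwall's inequality, each coefficient of each condition is $O(e^{Cr})$ on $\Gamma$ for some constant $C$.

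Arrange the conditions at both ends as the rows of a matrix with two columns. A point is admissible exactly when all $2\times2$ minors vanish there. Suppose that each component of $\Gamma$ contains a point that is not admissible. Then some linear combination $g$ of at most two minors does not vanish identically on any component. The product
$$G=g(\mu_+,\mu_-)\,g(-\mu_+,\mu_-)\,g(\mu_+,-\mu_-)\,g(-\mu_+,-\mu_-)$$
is even in each variable, so on $\Gamma$ it is an entire function of $q$. Sign changes permute the components, so $G\not\equiv0$. Moreover, $|G(q)|\le C'e^{C'|q|^{1/2}}$.

By Jensen's formula, $G$ has $O(\sqrt N)$ zeros in $|q|\le N$. By Proposition 3.3, it vanishes on $\mathcal E$. ∎

We next recall some facts from scattering theory [12]. Let $\phi$ be real with $\int(1+t^2)|\phi|\,dt<\infty$.

- The operator $-d^2/dt^2+\phi$ has finitely many eigenvalues, each of the form $-\kappa^2$ with $\kappa>0$. The eigenfunction is asymptotic to a nonzero multiple of $e^{-\kappa|t|}$ at each end.
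- The potential is called *reflectionless* if, for each real $k\ne0$, the solution to $-\ddot p+\phi p=k^2p$ that is asymptotic to $e^{jkt}$ at $+\infty$ is asymptotic to a multiple of $e^{jkt}$ at $-\infty$.
- A reflectionless potential without eigenvalues is zero. One with the single eigenvalue $-\kappa^2$ equals $-2\kappa^2{\rm sech}^2(\kappa(t-t_0))$ for some $t_0$.

**Proposition 3.5:** Suppose that every point of a component of $\Gamma$ is admissible. Then $\lambda_+=\lambda_-=:\lambda>0$, and $\phi:=V(\gamma)-\lambda^2$ is reflectionless. Its only possible eigenvalue is $-\lambda^2/4$.

*Proof:* Put $a=f'(\gamma)$, so that $V(\gamma)=a^2-\dot a$. For $q\ge0$, a solution to (12) that decays exponentially at both ends satisfies
$$\int_{-\infty}^{\infty}\big(|\dot p+ap|^2+q|p|^2\big)dt=0$$
by integration by parts. It is thus a multiple of the unbounded function $1/\dot\gamma$, and so it is zero.

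In particular, no real point of $\Gamma$ with $q>0$ and $\mu_+<0<\mu_-$ is admissible. Such points exist on $\Gamma$ if $\lambda_+\neq\lambda_-$, and on the line $\mu_+=-\mu_-$ otherwise. Hence $\lambda_+=\lambda_-=\lambda$, and $(\mu,\mu)$ is admissible for every $\mu\in\mathbf C$.

Suppose that $\lambda=0$. Then $\mu=0$ gives a nonzero bounded solution to (12) with $q=0$. The general solution for $q=0$ is
$$p(t)=\frac1{\dot\gamma(t)}\Big(c_0+c_1\int_0^t\dot\gamma^2d\tau\Big).$$
Boundedness requires the bracket to vanish at both ends, which forces $c_0=c_1=0$. Thus $\lambda>0$, and $\phi$ decays exponentially.

Equation (12) now reads $-\ddot p+\phi p=-\mu^2p$. Taking $\mu=jk$ in (13) shows that $\phi$ is reflectionless.

Let $-\kappa^2$ be an eigenvalue. It corresponds to $q=\kappa^2-\lambda^2$, so the first paragraph gives $\kappa<\lambda$. The solution (13) with $\mu=-\kappa$ decays at $+\infty$ and is therefore the eigenfunction. Let $d$ be the order of vanishing of $h_-$ at $x_-$. As $t\to-\infty$, the difference $\gamma(t)-x_-$ is asymptotic to a nonzero multiple of $e^{\lambda t}$. Hence $p$ is asymptotic to a nonzero multiple of $e^{(d\lambda-\kappa)t}$. Comparison with $e^{\kappa t}$ gives $2\kappa=d\lambda$. Since $0<\kappa<\lambda$, we conclude that $d=1$. ∎

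*Proof of 2):* Suppose that the bound fails. By Propositions 3.4 and 3.5, either $\phi=0$ or $\phi=-(\lambda^2/2)\,{\rm sech}^2(\lambda(t-t_0)/2)$.

In the first case, $(f')^2-ff''=\lambda^2$ between the equilibria. Differentiation gives $(f''/f)'=0$, so $f''=cf$ on $\mathbf R$ by analyticity. Since $f$ has two zeros, $c<0$ and $f$ is a sinusoid.

In the second case, multiply $f$ by $2/\lambda$ and shift time, so that $V(\gamma)=4-2\,{\rm sech}^2t$. With $z=\tanh t$, the solutions to (12) for $q=0$ are spanned by $1/(1-z^2)$ and $(3z-z^3)/(1-z^2)$. The function $1/\dot\gamma$ is such a solution. Therefore, along $x=\gamma(t)$,
$$f(x)=\frac{1-z^2}{S(z)},\qquad \frac{dx}{dz}=\frac1{S(z)},\qquad S(z)=c_0+c_1(3z-z^3) \tag{15}$$
with real $c_0,c_1$. The polynomial $S$ has no zero in $(-1,1)$. It has none at $\pm1$ either, because $S'(\pm1)=0$ and $f$ is bounded between the equilibria.

Assume that $c_1\ne0$. The critical values $S(\pm1)$ have the same sign, so the cubic $S$ has exactly one real root. Hence it has no zero on some closed half-line $L\supset[-1,1]$. The function
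$$x(z)=\gamma(0)+\int_0^z\frac{d\zeta}{S(\zeta)}$$
is analytic and bounded on $L$. Since $f$ is analytic on $\mathbf R$, the identities (15) hold on all of $L$. Differentiating, we obtain
$$f'(x(z))=-2z-(1-z^2)\frac{S'(z)}{S(z)}=z+O(1)\quad\text{as }|z|\to\infty,\ z\in L .$$
Thus $f'$ is unbounded on a bounded interval, which is impossible. Therefore $c_1=0$. Then $z$ is an affine function of $x$, and $f$ is a quadratic polynomial. ∎

### C. Proof of 3)

Equation (10) is preserved when $(f,X,q)$ is replaced by $(cf,cX,c^2q)$ with $c>0$. It is also preserved when $f(x)$ and $X(x)$ are replaced by $f(ax+b)/a$ and $X(ax+b)$ with $a\ne0$. It therefore suffices to treat $\sin x$ and $1-x^2$.

For $f=\sin x$, we have $V=1$. With $\kappa=\sqrt{q+1}$, the constant $\beta=-\kappa$ solves (11). This gives
$$X=\frac{q}{\kappa-\cos x},$$
which is analytic and positive on $\mathbf R$. The eigenvector $[X^{-1/2}\ \ X^{1/2}]^{\rm T}$ has eigenvalue $-(X+q/X)/2\le-\sqrt q$, so [1, Theorem 3.3 6)] applies for every weight.

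For $f=1-x^2$, we have $V=2+2x^2$. With $\kappa=\sqrt{q+4}$, the function $\beta=-\kappa+(1-x^2)/(\kappa+x)$ solves (11). This gives
$$X=\frac{q(x+\kappa)}{3x^2+3\kappa x+\kappa^2-1},$$
so $\mathcal E=(0,\infty)$. The denominator has discriminant $-3q<0$. Hence $X$ is analytic on $\mathbf R$ and positive on $(-1,1)$. By Proposition 2.1, an analytic positive solution would agree with $X$ on $(-1,1)$, and thus everywhere. But $X<0$ for $x<-\kappa$. Therefore $\mathcal P=\emptyset$. ∎

### D. Proof of 4)

Let $f=\sin x+\sin^3x$ and $q=\ell^2/4-1$, where $\ell\ge3$ is odd. The real zeros of $f$ are the points $k\pi$. In the coordinate $y=x-k\pi$, the function $f$ is odd with slope $\pm1$, and $V$ is even with value $1$ at $y=0$. Hence
$$(f\partial_x)^2p=(q+V)p$$
has a regular singular point there with exponents $\pm\ell/2$.

By parity, the Frobenius recursions proceed in steps of two. The exponents differ by an odd integer, so both recursions can be solved and no logarithm appears. Every local solution is therefore $y^{-\ell/2}$ times a holomorphic function.

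Continue any nonzero solution along the real axis, passing just above each zero of $f$. Then $\beta=fp'/p$ is meromorphic on $\mathbf R$ and solves (11), so $q\in\mathcal E$. The number of these weights in $(0,N]$ is $\lfloor\sqrt{N+1}-1/2\rfloor\ge\sqrt N-2$. ∎

## IV. Conclusion

We have shown that solvability of the DRE over a range of weights is a rigid property. When a trajectory joins two nonresonant equilibria, smooth positive solutions for an interval of weights require equal peak gains. For a single input, they also require equal Hamiltonian spectra up to a time scale. For analytic scalar systems with constant cost and at least two isolated equilibria, time-invariant eigenvectors exist for only $O(\sqrt N)$ weights up to $N$, unless the drift is a sinusoid or a quadratic polynomial. This order cannot be lowered.

These results concern the equation with a prescribed cost. They leave room for isolated weights, for costs tailored to a chosen metric, and for Riccati inequalities. It remains open whether the order $\sqrt N$ is also attained by positive solutions, and which single-input systems are exceptional in higher dimensions.

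## References

[1] Y. Kawano and T. Ohtsuka, "Nonlinear eigenvalue approach to differential Riccati equations for contraction analysis," arXiv:1607.05780, 2016.

[2] F. Forni and R. Sepulchre, "A differential Lyapunov framework for contraction analysis," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on $\mathbf R^n$ with a Riemannian metric (Part II)," arXiv:1606.05834, 2016.

[5] P. Giesl, S. Hafstein, and I. Mehrabinezhad, "Computation and verification of contraction metrics for exponentially stable equilibria," arXiv:1909.10334, 2019.

[6] É. Ghys, "Flots d'Anosov dont les feuilletages stables sont différentiables," *Ann. Sci. École Norm. Sup.*, vol. 20, 1987.

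[7] F. Gesztesy and R. Weikard, "Picard potentials and Hill's equation on a torus," *Acta Math.*, vol. 176, 1996.

[8] N. H. Christ and T. D. Lee, "Quantum expansion of soliton solutions," *Phys. Rev. D*, vol. 12, 1975.

[9] A. Alonso-Izquierdo and J. Mateos Guilarte, "On a family of (1+1)-dimensional scalar field theory models: Kinks, stability, one-loop mass shifts," arXiv:1205.3069, 2012.

[10] M. Bordag and A. Yurov, "Spontaneous symmetry breaking and reflectionless scattering data," arXiv:hep-th/0206199, 2002.

[11] A. Alonso-Izquierdo, J. Mateos Guilarte, and M. S. Plyushchay, "Kink mass quantum shifts from SUSY quantum mechanics," arXiv:1212.0818, 2012.

[12] P. Deift and E. Trubowitz, "Inverse scattering on the line," *Comm. Pure Appl. Math.*, vol. 32, pp. 121–251, 1979.
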